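# Sobolev stability of non-monotone generalized equations with semialgebraic cone constraints

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J53, 90C31, 46E35, 14P10.

*Key words and phrases.* Parameterized generalized equation, isolated calmness, conic programming, Sobolev regularity, semialgebraic set.

**Abstract**

We study generalized equations with a $C^1$ single-valued term and the regular normal cone to a moving set $\{y\mid g(x,y)\in D\}$, where $g$ is $C^2$ and $D$ is closed and convex. We assume Robinson's constraint qualification and isolated calmness under canonical perturbations, uniformly in the parameter $x$. No monotonicity, second-order, nondegeneracy or constant rank condition is imposed. If $D$ is semialgebraic, as in nonlinear, second-order cone and semidefinite programming, then the local solution is differentiable almost everywhere and of Sobolev class $W^{1,2}$, both in $x$ and along every $C^2$ curve of parameters. The exponent 2 is optimal. For general convex $D$ this is false: even under uniform strong regularity, the solution can trace a nowhere differentiable von Koch curve. Under that stronger assumption, $W^{1,2}$ regularity still holds for almost every canonical perturbation.

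## 1 Introduction

In [8], Henrion, Kruger and Outrata computed generalized derivatives of solution maps to *generalized equations* (GEs) over a fixed, possibly nonconvex set given by $C^2$ inequalities. They rescale the normal vector until the normal cone mapping can be expressed through the projection, which they treat by a theorem of Ralph and Dempe [13]. That theorem yields Lipschitz solutions under a strong second-order condition and the Mangasarian-Fromovitz and Constant Rank qualification conditions (MFCQ and CRCQ). At the end of [8], the authors ask how far their approach reaches in conic programming. We follow it for the GE

$$p\in F(x,y)+\widehat N_{\Gamma(x)}(y),\qquad \Gamma(x)=\{y\in\mathbb R^m\mid g(x,y)\in D\}, \tag{1}$$

whose constraint set moves with the parameter $x\in\mathbb R^n$. Here $p\in\mathbb R^m$ is a *canonical perturbation*, $F[\mathbb R^n\times\mathbb R^m\to\mathbb R^m]$ is $C^1$, $g[\mathbb R^n\times\mathbb R^m\to\mathbb R^s]$ is $C^2$, and $D\subset\mathbb R^s$ is closed and convex. The solution set is denoted by $S(x,p)$.

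For a fixed constraint set, Robinson's implicit function theorem [14] converts single-valued Lipschitz dependence on $p$ into Lipschitz dependence on $x$. For moving sets this principle fails without CRCQ. Solutions of nonlinear programs remain continuous under MFCQ and the strong second-order condition [9], but need not be Lipschitz [15]; see also [1, 10]. The usual substitute is Hölder continuity with exponent $1/2$, proved under second-order or monotonicity assumptions [7, 11, 20]. It provides neither derivatives nor finite length of solution paths. The closest published result on derivatives known to us is due to Ross and Witt Nyström [18]. They show that the minimizer of $f(x,\cdot)$ is differentiable almost everywhere if $f(x,y)+c\|x\|^2-c^{-1}\|y\|^2$ is convex for some $c>0$.

Our aim is to find what replaces Robinson's principle for (1). Throughout, we impose Robinson's constraint qualification. The basic hypothesis is that $S(x,\cdot)$ has the isolated calmness property studied in [8] at a solution $\sigma(x)\in S(x,0)$, with a modulus and neighborhoods independent of $x$. The answer depends on the nature of $D$.

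- If $D$ is semialgebraic, then $\sigma$ is locally of class $W^{1,2}$, also along every $C^2$ curve, and is differentiable almost everywhere (Theorem 7). The mappings $F$ and $g$ need not be semialgebraic.
- For a general convex $D$, the mapping $\sigma$ can be nowhere differentiable and have infinite length, even if $S(x,\cdot)$ is locally single-valued and Lipschitz uniformly in $x$ (Theorem 8).
- Under this last assumption and for any closed convex $D$, the solution is locally $W^{1,2}$ in $x$ for almost every small $p$ (Theorem 9).

For the projection itself, the $W^{1,2}$ estimate is elementary, because monotonicity of $N_D$ produces a telescoping sum (Lemma 2). The difficulty is the transfer to (1), and Theorem 8 shows that convexity alone cannot achieve it. We approximate the solution at each point and at all small scales by a semialgebraic mapping of bounded complexity, and then use a stopping-time argument of bounded depth. Replacing smooth data by Taylor polynomials in order to use such complexity bounds is an idea of Yomdin, cf. [21]. A related passage from Hölder to Sobolev regularity is known for roots of polynomials [12].

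Section 2 states the assumptions and collects auxiliary results. Section 3 proves the three theorems and shows that the exponent 2 cannot be raised. Section 4 treats equilibrium problems and mathematical programs with equilibrium constraints.

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\mathbb B$ for the closed unit ball and $\operatorname{Gr}$ for the graph. For an interval $I$, $|I|$ is its length and $3I$ is the concentric interval of length $3|I|$. Unnumbered constants $C$ may change from line to line.

## 2 Preliminaries

The *regular normal cone* $\widehat N_\Gamma(y)$ is the negative polar of the contingent cone to $\Gamma$ at $y$, and is empty for $y\notin\Gamma$. For the convex set $D$ we write $N_D$. Fix $\bar x$ and $\bar y\in S(\bar x,0)$. We always assume *Robinson's constraint qualification* (RCQ):

$$\lambda\in N_D(g(\bar x,\bar y)),\quad \nabla_yg(\bar x,\bar y)^T\lambda=0\quad\Longrightarrow\quad\lambda=0 .$$

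For $D=\mathbb R^s_-$ this is MFCQ. Since $\operatorname{Gr}N_D$ is closed, there is $c_0$ such that

$$\|\lambda\|\le c_0\|A^T\lambda\|\quad\text{for }\lambda\in N_D(w)\text{ and }(w,A)\text{ near }(g(\bar x,\bar y),\nabla_yg(\bar x,\bar y)). \tag{2}$$

We use two standard consequences of RCQ. First, $\widehat N_{\Gamma(x)}(y)=\nabla_yg(x,y)^TN_D(g(x,y))$ wherever RCQ holds [17, Theorem 6.14]. Second, suppose that $G(\theta,y)$ and $\nabla_yG(\theta,y)$ are continuous and that $G(\bar\theta,\cdot)\in D$ satisfies RCQ at $\bar y$. Then the distance from $\bar y$ to $\{y\mid G(\theta,y)\in D\}$ tends to zero as $\theta\to\bar\theta$, by Robinson's stability theorem [4, Theorem 2.87].

We call (1) *uniformly isolated calm* at $(\bar x,\bar y)$ if there are open neighborhoods $\mathcal U$ of $\bar x$, $\mathcal V$ of $\bar y$ and $\mathcal W$ of $0$, a constant $\kappa$, and points $\sigma(x)\in S(x,0)\cap\mathcal V$, $x\in\mathcal U$, such that

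$$S(x,p)\cap\mathcal V\subset\sigma(x)+\kappa\|p\|\mathbb B\qquad\text{for all }x\in\mathcal U,\ p\in\mathcal W. \tag{3}$$

We call it *uniformly strongly regular* if $S(x,p)\cap\mathcal V$ is a singleton $\{\sigma(x,p)\}$ on $\mathcal U\times\mathcal W$ and each $\sigma(x,\cdot)$ is $\kappa$-Lipschitz. This implies (3). Condition (3) requires neither existence nor uniqueness for $p\neq0$.

Let $g_\zeta$ be the second-order Taylor polynomial of $g$ at $\zeta\in\mathbb R^n\times\mathbb R^m$, and $F_\zeta$ the first-order Taylor polynomial of $F$. The first lemma is a parametric form of the relation between projections and normal cones used in [8].

**Lemma 1.** *There are open balls $\mathcal X$ around $\bar x$ and $\mathcal Z\subset\mathcal Y$ around $\bar y$ such that the following holds for $x,x'\in\mathcal X$, $z,z'\in\mathcal Z$ and $G,G'\in\{g\}\cup\{g_\zeta\mid\zeta\in\mathcal X\times\mathcal Z\}$.*

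(i) *The point $z$ has a unique projection $P_G(x,z)$ onto $\{y\mid G(x,y)\in D\}$. It is the only $y\in\mathcal Y$ for which some $\lambda$ satisfies*

$$z=y+\nabla_yG(x,y)^T\lambda,\qquad\lambda\in N_D(G(x,y)). \tag{4}$$

*Every such $\lambda$ has norm at most $1$.*

(ii) *If $(y,\lambda)$ and $(y',\lambda')$ correspond in this way to $(G,x,z)$ and $(G',x',z')$, then*

$$\tfrac12\|y'-y\|^2\le\langle\lambda'-\lambda,\delta_0\rangle+(\|z'-z\|+\|\delta_1\|)^2, \tag{5}$$

*where $\delta_0=G'(x',y)-G(x,y)$ and $\delta_1=\nabla_yG'(x',y)-\nabla_yG(x,y)$.*

*Proof.* Let $L\ge1$ bound $\nabla^2g$ near $(\bar x,\bar y)$. Take $\mathcal X,\mathcal Y$ so small that this bound and (2) apply to all mappings and points in question, and that $c_0\operatorname{diam}\mathcal Y\le1/(4L)$. Then (4) with $y,z\in\mathcal Y$ gives $\|\lambda\|\le1/(4L)$. For two such solutions put $k=y'-y$. Monotonicity of $N_D$ and Taylor expansions of $G'(x',\cdot)$ at $y'$ and at $y$ yield

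$$\begin{aligned}0&\le\langle\lambda'-\lambda,\delta_0\rangle+\langle\lambda'-\lambda,G'(x',y')-G'(x',y)\rangle\\&\le\langle\lambda'-\lambda,\delta_0\rangle+\langle z'-y',k\rangle-\langle z-y,k\rangle+\|\delta_1\|\|k\|+\tfrac14\|k\|^2 .\end{aligned}$$

Young's inequality gives (5). In particular, (4) determines $y\in\mathcal Y$ uniquely. By Robinson's stability theorem, we can shrink $\mathcal X$ and choose $\mathcal Z$ so that nearest points exist and lie in $\mathcal Y$. Each of them satisfies (4). □

Write $P=P_g$. By (5), $P_G(x,\cdot)$ is $\sqrt2$-Lipschitz, and $P(\cdot,z)$ is $1/2$-Hölder uniformly in $z$. By a *segment* we mean $x(t)=x(0)+td$, $0\le t\le T$, with $\|d\|=1$.

**Lemma 2.** *For every segment in $\mathcal X$ and every $W^{1,2}$ curve $z(\cdot)$ in $\mathcal Z$, the curve $y(t)=P(x(t),z(t))$ is $W^{1,2}$ and*

$$\int_0^T\|\dot y\|^2\le C\Big(1+\int_0^T\|\dot z\|^2\Big),$$

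*where $C$ is independent of the segment and of $z(\cdot)$.*

*Proof.* Choose multipliers $\lambda(t)$ in (4). The function $\mu(t)=\langle\lambda(t),\nabla_xg(x(t),y(t))d\rangle$ is uniformly bounded. Apply (5) at $t$ and $t'=t+\tau$, $\tau>0$, and put $k=y(t')-y(t)$. Then $\|\delta_1\|\le C\tau$ and

$$\langle\lambda(t')-\lambda(t),\delta_0\rangle\le\tau(\mu(t')-\mu(t))+C\tau^2+C\tau\|k\| .$$

Hence

$$\frac{\|k\|^2}{4\tau}\le\mu(t')-\mu(t)+C\tau+\frac{2\|z(t')-z(t)\|^2}{\tau}.$$

Sum this over a partition of $[0,T]$. The assertion follows from F. Riesz's criterion: a curve is $W^{1,2}$ exactly when the sums $\sum\|\Delta y\|^2/\Delta t$ are bounded, and their supremum is $\int\|\dot y\|^2$. □

A *semialgebraic family* is a collection of mappings whose graphs are fibers $\{u\mid(\theta,u)\in X\}$ of one semialgebraic set $X$. Its members need not be continuous. By the Tarski-Seidenberg theorem [3], taking coordinates, restrictions to segments or cubes, or suprema over balls produces semialgebraic families again.

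**Lemma 3.** *For every semialgebraic family of real functions, there are an integer $N\geq2$ and a finite set $\mathcal A\subset\mathbb Q$ such that each member $f$ has the following properties.*

(i) *If $f$ is defined on an interval, then removing at most $N$ points leaves intervals on each of which $f$ is convex or concave.*

(ii) *If $f$ maps $(0,\infty)$ into $(0,\infty)$, then removing at most $N$ intervals of the form $[a,Na]$ leaves intervals on each of which*

$$N^{-1}\le f(h)/(ch^\alpha)\le N$$

*for some $c>0$ and $\alpha\in\mathcal A$.*

(iii) *If $f$ is bounded on a cube $Q\subset\mathbb R^n$, divided into $K^n$ equal cubes $Q_i$, then $\sum_i\operatorname{osc}_{Q_i}f\le NK^{n-1}\operatorname{osc}_Qf$.*

*Proof.* The fibers of a semialgebraic set have a uniformly bounded number of components [3]. Moreover, the boundary of each fiber lies in the zero set of a nonzero polynomial of uniformly bounded degree. Indeed, one can multiply those defining polynomials that do not vanish identically for the given $\theta$.

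(i) The function is $C^2$ off a finite set. Apply the bound on components to the sets where it is locally $C^2$ and $f''\ge0$, respectively $f''<0$.

(ii) The graph has empty interior, so there is a nontrivial identity $\sum c_{ij}h^if(h)^j=0$ of bounded degree. Let $q$ bound the number of its terms. For each $h$, the two terms of largest modulus differ in modulus by a factor of at most $q$. For a given pair of nonzero terms, indexed by $(i,j)$ and $(i',j')$, the set of $h$ where they are comparable in this sense has boundedly many components. If $j=j'$, it lies in an interval $[a,q^2a]$. Otherwise $f(h)$ is there within a factor $q$ of $ch^{(i'-i)/(j-j')}$. Remove intervals $[a,Na]$ covering the sets of the first kind and the endpoints of the components of the second kind.

(iii) The sum is the integral over $c$ of the number of cubes meeting both $\{f>c\}$ and $\{f\le c\}$. Such a cube meets the boundary of $\{f>c\}$, hence the zero set of a nonzero polynomial of bounded degree. Inside a fixed ball, the $\varrho$-neighborhood of such a zero set has volume $O(\varrho)$, uniformly in the coefficients [19]. After rescaling $Q$, this shows that there are $O(K^{n-1})$ such cubes. □

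## 3 Main results

The core of the argument is a statement about curves. For a curve $\xi$ on $[0,T]$ and a *grid* $\Sigma=\{0=t_0<\dots<t_q=T\}$, put

$$\mathcal E(\Sigma)=\sum_i\frac{|\xi(t_i)-\xi(t_{i-1})|_\infty^2}{t_i-t_{i-1}} .$$

**Proposition 4.** *For every semialgebraic family $\mathcal F$ of curves in $\mathbb R^{m+1}$, there is $\varepsilon>0$ with the following property. Let $\xi$ be a continuous injective curve on $[0,T]$ such that*

(a) *for every $t_*\in[0,T]$, some $\eta\in\mathcal F$ with domain $[0,T]$ satisfies*

$$|\eta(t)-\xi(t)|_\infty\le\varepsilon|\xi(t)-\xi(t_*)|_\infty\quad\text{for all }t;$$

(b) *there is $C_0$ such that, for every grid $\Sigma$, some $\psi\ge0$ satisfies*

$$\int_0^T\psi^2\le C_0(1+\mathcal E(\Sigma)),\qquad|\xi(t)-\xi(t_*)|_\infty\le\Big|\int_{t_*}^t\psi\Big|\quad\text{for all }t_*\in\Sigma,\ t\in[0,T].$$

*Then $\xi$ is $W^{1,2}$ and $\int_0^T\|\dot\xi\|^2\le C(1+\mathcal E(\{0,T\}))$, where $C$ depends only on $\mathcal F$ and $C_0$.*

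*Proof.* We require $\varepsilon\le1/2$; a further restriction appears in Step 3. Diameters refer to the maximum norm. For an interval $I\subset[0,T]$, put

$$r(I)=\operatorname{diam}\xi(3I\cap[0,T])>0,\qquad e(I)=r(I)^2/|I| .$$

Note that $J\subset I$ implies $r(J)\le r(I)$.

*Step 1: labels.* Given $t_*$, take $\eta$ from (a) and set

$$f(h)=\sup\{|\eta(t)-\eta(t_*)|_\infty\mid t\in[0,T],\ |t-t_*|\le h\}.$$

These functions form a semialgebraic family. Take $N$ and $\mathcal A$ from Lemma 3, valid both for them and for the coordinates of members of $\mathcal F$. Since $\eta(t_*)=\xi(t_*)$, condition (a) gives

$$\tfrac23f(|I|)\le r(I)\le4f(2|I|)\quad\text{whenever }t_*\in I.$$

Thus there is $C_1\ge1$, depending only on $\mathcal F$, such that

$$C_1^{-1}\Big(\frac{|J|}{|I|}\Big)^\alpha\le\frac{r(J)}{r(I)}\le C_1\Big(\frac{|J|}{|I|}\Big)^\alpha \tag{6}$$

whenever $t_*\in J\subset I$ and $[|J|,2|I|]$ lies in one of the remaining intervals of Lemma 3(ii), with exponent $\alpha$.

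Fix an integer $b\ge2N$ so large that the intervals $[C_1^{-1}b^{-\alpha},C_1b^{-\alpha}]$, $\alpha\in\mathcal A$, are disjoint. The closed intervals obtained by dividing $[0,T]$ into $b^k$ equal parts form *generation* $k$ of a tree. Give an interval $J$ with parent $I$ the *label* $\alpha\in\mathcal A$ if (6) holds. All other intervals, including $[0,T]$, get the label $*$.

Consider an infinite branch $I_0\supset I_1\supset\cdots$ with common point $t_*$. Call $k\ge1$ exceptional if $[|I_k|,2|I_{k-1}|]$ meets one of the intervals removed for $t_*$. There are at most $3N$ exceptional indices. Consecutive non-exceptional indices use the same remaining interval, and so have the same label in $\mathcal A$. The branch therefore splits into at most $6N+2$ *blocks*: the root, single exceptional indices, and runs of non-exceptional ones.

Suppose that all intervals of the branch from $I$ down to $J$ have label $\alpha\in\mathcal A$. Applying (6) once for each block involved, we get, with $C_2=C_1^{6N+2}$,

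$$C_2^{-1}\Big(\frac{|J|}{|I|}\Big)^\alpha\le\frac{r(J)}{r(I)}\le C_2\Big(\frac{|J|}{|I|}\Big)^\alpha. \tag{7}$$

*Step 2: refinement.* Fix $\bar k$. Let $\mathcal P$ be a partition of $[0,T]$ into tree intervals of generation at most $\bar k$, and put $E(\mathcal P)=\sum_{I\in\mathcal P}e(I)$.

For $I\in\mathcal P$ of generation less than $\bar k$, define a subtree $\mathcal T(I)$. If $I$ has label $*$, then $\mathcal T(I)=\{I\}$. Otherwise $\mathcal T(I)$ consists of all $J\subset I$ of generation less than $\bar k$ such that the label is constant from $I$ down to $J$. Replace each such $I$ by those children of members of $\mathcal T(I)$ that are not in $\mathcal T(I)$. This gives a partition $\mathcal P'$. We claim that

$$E(\mathcal P')\le C(1+E(\mathcal P)), \tag{8}$$

with $C$ depending only on $\mathcal F$ and $C_0$.

This claim implies the proposition. On every branch, a refinement either passes to a later block or reaches generation $\bar k$. So $6N+2$ refinements turn $\{[0,T]\}$ into the full generation $\bar k$. By (b), $e([0,T])\le4C_0(1+\mathcal E(\{0,T\}))$. Iterating (8), we obtain the asserted bound for the piecewise affine interpolants of $\xi$ on all generations. They converge uniformly to $\xi$, and weak compactness in $W^{1,2}$ gives the bound for $\xi$.

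To prove (8), we sort the replaced intervals $I$ by their labels. If the label is $*$, the new intervals contribute at most $b^2e(I)$. If it is $\alpha\ge1$, then (7), applied to the parent of a new interval $J$, gives $r(J)/|J|\le C_2b\,r(I)/|I|$. The contribution is then at most $C_2^2b^2e(I)$.

*Step 3: labels $1/2<\alpha<1$.* Choose an integer $l\geq1$ with

$$b^l/6-1>2C_2b^{l\alpha}. \tag{9}$$

Put $N_1=4((m+1)N+2)b^l$, and choose $k\ge l$ with $N_1b^{-k(2\alpha-1)}\le1/2$. We require $\varepsilon\le1/(4C_2b^k)$. As $\mathcal A$ is finite, these requirements are met by some $\varepsilon>0$ depending only on $\mathcal F$.

We show that each $J\in\mathcal T(I)$ has at most $N_1$ descendants in $\mathcal T(I)$ that lie $k$ generations below it. Take $\eta$ from (a) for some $t_*\in J$. Call $0$, $T$ and the points supplied by Lemma 3(i) for the coordinates of $\eta$ *break points*. Let $K$ be one of the descendants in question and $K^+\subset J$ its ancestor $l$ generations up. By (7),

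$$|\eta-\xi|_\infty\le\varepsilon r(J)\le r(K)/4\quad\text{on }3J\cap[0,T]. \tag{10}$$

Suppose that $3K^+$ contains no break point. By (10), there are $t,t'\in3K$ and a coordinate $i$ with $|\eta_i(t')-\eta_i(t)|\ge r(K)/2$. After a change of sign and an exchange of $t,t'$ if necessary, $\eta_i$ is convex on $3K^+$ and $\eta_i(t')>\eta_i(t)$. The point $t''=t+(b^l/6)(t'-t)$ lies in $3K^+$, and convexity gives

$$\eta_i(t'')-\eta_i(t)\ge(b^l/6)\,r(K)/2 .$$

By (10), $r(K^+)\ge(b^l/6-1)r(K)/2$, contradicting (7) and (9). Thus $3K^+$ contains a break point. Each break point accounts for at most four intervals $K^+$, which proves the bound $N_1$.

Consequently, at most $N_1^jb^i$ members of $\mathcal T(I)$ lie $jk+i$ generations below $I$, where $0\le i<k$. By (7),

$$\sum_{J\in\mathcal T(I)}e(J)\le C_2^2e(I)\sum_{j\ge0}\sum_{i=0}^{k-1}N_1^jb^ib^{-(jk+i)(2\alpha-1)}\le Ce(I).$$

The new intervals in $I$ contribute at most $b^2$ times this sum.

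*Step 4: labels $\alpha\le1/2$.* We treat all these intervals $I$ together. Let $\mathcal Q$ be the set of new intervals in them, and let $L\ge1$ be an integer to be chosen. For $J\in\mathcal Q$ with midpoint $t_J$, put

$$J^*=[\,t_J-b^L|J|,\ t_J+b^L|J|\,].$$

Start with the grid of endpoints of $\mathcal P$. Go through $\mathcal Q$ in order of nondecreasing length, and add $t_J$ whenever $J^*$ contains no point of the current grid. The final grid $\Sigma$ meets every $J^*$. Each added point $t_J$ is at distance more than $b^L|J|$ from all other points of $\Sigma$.

Take $\psi$ from (b), extend it by zero, and let $M\psi$ be its uncentered Hardy-Littlewood maximal function. Recall that $\int(M\psi)^2\le C\int\psi^2$. For any interval $X$ meeting $\Sigma$, (b) gives

$$\operatorname{diam}\xi(X\cap[0,T])\le2\int_X\psi\le2|X|\inf_XM\psi. \tag{11}$$

Taking $X=J^*$, we obtain

$$\sum_{J\in\mathcal Q}e(J)\le16b^{2L}\int(M\psi)^2. \tag{12}$$

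It remains to bound $\int\psi^2$. Let $H$ be an interval between neighboring points of $\Sigma$. If neither endpoint was added, then $H\in\mathcal P$, and its term in $\mathcal E(\Sigma)$ is at most $e(H)$.

Otherwise $H$ has an added endpoint $t_J$. Then $H$ lies in the interval $I\in\mathcal P$ containing $J$, and $|H|>b^L|J|$. Let $K_0$ be the shortest ancestor of $J$ with $|K_0|\ge|H|$, and let $K_1,\dots,K_L$ be the next intervals on the way down to $J$. All of them belong to $\mathcal T(I)$. Since $H\subset3K_0$ and $|K_0|<b|H|$, the term of $H$ in $\mathcal E(\Sigma)$ is at most $b\,e(K_0)$. Since $\alpha\le1/2$, (7) gives $e(K_j)\ge C_2^{-2}e(K_0)$.

For $j=1,\dots,L$, the sets

$$\{t\in H\mid |K_j|/2<|t-t_J|<|K_j|\}$$

are disjoint, have measure $|K_j|/2$, and lie in $3K_j$. So (11) with $X=3K_j$ yields

$$\int_H(M\psi)^2\ge\frac1{72}\sum_{j=1}^Le(K_j)\ge\frac{L\,e(K_0)}{72C_2^2}.$$

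Summing over $H$, we find $C_3$, depending only on $\mathcal F$, such that

$$\mathcal E(\Sigma)\le E(\mathcal P)+\frac{C_3}L\int\psi^2 .$$

Choose $L\ge2C_0C_3$. Then (b) gives $\int\psi^2\le2C_0(1+E(\mathcal P))$, and (12) completes the proof of (8). □

We return to (1). As in [8], we exploit the fact that the multi-valued term is a cone. Replacing $F$ by $\nu F$, $\nu>0$, replaces $S(x,p)$ by $S(x,p/\nu)$ and does not affect Lemma 1. Hence, in proofs, we may assume that $F$ is $1/2$-Lipschitz on $\mathcal X\times\mathcal Y$ and that $\bar z=\bar y-F(\bar x,\bar y)$ lies in $\mathcal Z$. The *normal map* (cf. [16])

$$\Phi(x,z)=F(x,P(x,z))+z-P(x,z)$$

is then continuous on $\mathcal X\times\mathcal Z$, and Lemma 1 gives

$$P(x,z)\in S(x,\Phi(x,z)),\qquad P(\bar x,\bar z)=\bar y,\qquad\Phi(\bar x,\bar z)=0. \tag{13}$$

**Lemma 5.** *Assume (3) and put $Z(x)=\sigma(x)-F(x,\sigma(x))$. There are open balls $\mathcal X_1\subset\mathcal X\cap\mathcal U$ around $\bar x$ and $\mathcal Z_1\subset\mathcal Z$ around $\bar z$, and a constant $c_1$, such that $\sigma(\mathcal X_1)\subset\mathcal Z$, $Z(\mathcal X_1)\subset\mathcal Z_1$ and, for $x,x'\in\mathcal X_1$ and $z\in\mathcal Z_1$,*

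$$P(x,Z(x))=\sigma(x),\qquad\Phi(x,Z(x))=0,\qquad\|z-Z(x)\|\le c_1\|\Phi(x,z)\|, \tag{14}$$

$$\|\sigma(x')-\sigma(x)\|\le2\|Z(x')-Z(x)\|+\|x'-x\|\le C\|x'-x\|^{1/2}. \tag{15}$$

*Proof.* By (3) and (13), $\|P(x,z)-\sigma(x)\|\le\kappa\|\Phi(x,z)\|$ near $(\bar x,\bar z)$. Taking $z=\bar z$ shows that $\sigma$ and $Z$ are continuous at $\bar x$. This gives the inclusions, and Lemma 1(i) gives the equalities in (14). Since $z=\Phi+P-F(x,P)$, the inequality in (14) holds with $c_1=1+3\kappa/2$.

The first inequality in (15) follows from the Lipschitz bound on $F$. The second follows from the Hölder continuity of $P$ and the estimate

$$\|Z(x)-Z(x')\|\le c_1\|\Phi(x',Z(x))-\Phi(x,Z(x))\| .\qquad\square$$

Fix an open ball $\mathcal U_0$ around $\bar x$ whose closure lies in $\mathcal X_1$.

**Lemma 6.** *Assume (3) and let $D$ be semialgebraic. There is a semialgebraic family with the following property. For each $\varepsilon>0$ there is $\varrho>0$ such that, for every $x_0\in\mathcal U_0$, some member $\widehat Z$ satisfies*

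$$\|\widehat Z(x)-Z(x)\|\le\varepsilon\Delta(x)\quad\text{on }x_0+\varrho\mathbb B,$$

*where $\Delta(x)=\|x-x_0\|+\|Z(x)-Z(x_0)\|$.*

*Proof.* Put $\zeta=(x_0,\sigma(x_0))$, and let $\Phi_\zeta$ be the normal map formed with $F_\zeta$ and $P_{g_\zeta}$. Let $\mathcal B\subset\mathcal Z_1$ be a small closed ball around $Z(x_0)$. By (15), we can take $\varrho$ so small that $Z(x_0+\varrho\mathbb B)\subset\mathcal B$.

For $x\in x_0+\varrho\mathbb B$ and $z\in\mathcal B$, put $y=P(x,z)$ and $R=\|(x,y)-\zeta\|$. By (14) and (15),

$$R\le2(\Delta(x)+\|z-Z(x)\|).$$

Let $\delta>0$. Since $\nabla^2g$ and $\nabla F$ are uniformly continuous on bounded sets, both radii can be chosen independently of $x_0$ so that, at $(x,y)$,

$$\|g_\zeta-g\|\le\delta^2R^2,\qquad\|\nabla_yg_\zeta-\nabla_yg\|\le\delta R,\qquad\|F_\zeta-F\|\le\delta R .$$

Then (5) gives $\|P_{g_\zeta}(x,z)-y\|\le3\delta R$, and therefore

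$$\|\Phi_\zeta(x,z)-\Phi(x,z)\|\le12\delta(\Delta(x)+\|z-Z(x)\|). \tag{16}$$

Let $\widehat Z(x)$ be the lexicographically smallest minimizer of the continuous function $\|\Phi_\zeta(x,\cdot)\|$ on $\mathcal B$. Comparison with $Z(x)$ shows that the minimum is at most $12\delta\Delta(x)$. By (14) and (16),

$$\|\widehat Z(x)-Z(x)\|\le12c_1\delta\big(2\Delta(x)+\|\widehat Z(x)-Z(x)\|\big).$$

For small $\delta$ this is the required estimate.

The graph of $\widehat Z$ is described by one first-order formula involving $D$. Its parameters are the coefficients of $F_\zeta$ and $g_\zeta$ and the centers and radii of the two balls. So all these mappings belong to one semialgebraic family, which does not depend on $\varepsilon$. □

**Theorem 7.** *Let $D$ be closed, convex and semialgebraic, let RCQ hold, and let (1) be uniformly isolated calm at $(\bar x,\bar y)$. Then there are an open ball $\mathcal U_0$ around $\bar x$ and a constant $C$ such that:*

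(i) *On every segment in $\mathcal U_0$, the mapping $\sigma$ is absolutely continuous and*

$$\int_0^T\Big\|\frac d{dt}\sigma(x(t))\Big\|^2dt\le C .$$

(ii) *$\sigma\in W^{1,2}(\mathcal U_0;\mathbb R^m)$, and $\int_{x+\varrho\mathbb B}\|\nabla\sigma\|^2\le C\varrho^{n-1}$ whenever $x+\varrho\mathbb B\subset\mathcal U_0$.*

(iii) *For every $C^2$ curve $x(t)$, $0\le t\le1$, in $\mathcal U_0$, the path $\sigma(x(t))$ is $W^{1,2}$. In particular, it has finite length.*

(iv) *$\sigma$ is Fréchet differentiable almost everywhere in $\mathcal U_0$.*

*Proof.* (i) We apply Proposition 4 to $\xi(t)=(t,Z(x(t)))$. Let $\mathcal F$ consist of the curves $(t,\widehat Z(x(t)))$, for all segments and all members $\widehat Z$ of the family in Lemma 6. That lemma gives (a), with the $\varepsilon$ belonging to $\mathcal F$, on all segments shorter than some fixed length. It suffices to treat these, since any segment in $\mathcal U_0$ splits into boundedly many of them.

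To verify (b), let $z(\cdot)$ be the piecewise affine interpolant of $Z(x(\cdot))$ on a grid $\Sigma$. It takes values in $\mathcal Z_1$. Put $u(t)=\Phi(x(t),z(t))$. By Lemma 2,

$$\int_0^T(\|\dot z\|^2+\|\dot u\|^2)\le C(1+\mathcal E(\Sigma)).$$

For $t_*\in\Sigma$ we have $u(t_*)=0$, so (14) gives

$$\|Z(x(t))-Z(x(t_*))\|\le c_1\|u(t)-u(t_*)\|+\|z(t)-z(t_*)\| .$$

Thus (b) holds with $\psi=1+\|\dot z\|+c_1\|\dot u\|$. Finally, (15) bounds $\mathcal E(\{0,T\})$ uniformly and transfers the conclusion of Proposition 4 from $\xi$ to $\sigma$.

(ii) Apply (i) to lines parallel to the axes and use Fubini's theorem.

(iii) Extend the curve to a $C^2$ curve on $\mathbb R$ and regard $t$ as the parameter. At each point $(t_*,\sigma(x(t_*)))$ with $t_*\in[0,1]$, the resulting GE satisfies RCQ by (2) and is uniformly isolated calm. Now use (i) with $n=1$ and the compactness of $[0,1]$.

(iv) Put $\xi(x)=(x,Z(x))$ and

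$$\omega(x_0,h)=\max_{\|x-x_0\|\le h}\|\xi(x)-\xi(x_0)\| .$$

By Lemmas 6 and 3(ii), for each $x_0$ there is $\alpha\in\mathbb Q$ such that $\omega(x_0,h)$ is comparable to $h^\alpha$ for small $h$. By Stepanov's theorem [6, 3.1.9], a mapping whose difference quotients are bounded near almost every point is differentiable almost everywhere. In view of (15), it suffices to prove that $\alpha\ge1$ almost everywhere.

If not, then for some $\alpha<1$ and some integer $j$, the relatively closed set

$$X=\{x\in\mathcal U_0\mid j^{-1}h^\alpha\le\omega(x,h)\le jh^\alpha\text{ for }0<h\le1/j\}$$

has positive measure. Let $x_0\in X$ be a density point. Divide the cube $Q$ with center $x_0$ and side $h$ into $K^n$ equal cubes $Q_i$. For fixed $K$ and small $h$, each $Q_i$ contains a ball of radius $h/(4K)$ centered in $X$. Therefore

$$\operatorname{diam}\xi(Q_i)\ge c(h/K)^\alpha,\qquad\operatorname{diam}\xi(Q)\le Ch^\alpha,$$

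with $c,C>0$ independent of $K$ and $h$. Apply Lemma 6 with $\varepsilon$ small depending on $K$, and then take $h$ small. The same estimates hold for $x\mapsto(x,\widehat Z(x))$, with constants $c/2$ and $2C$. Lemma 3(iii), applied to its coordinates, yields $K^{n-\alpha}\le CK^{n-1}$. This is false for large $K$. □

**Example 1.** The following variant of the example in [15] shows that Theorem 7 is sharp already for two inequalities. Let $a(0)=c(0)=0$ and consider the stationarity condition of

$$\begin{array}{ll}\text{minimize}&\frac12y_1^2+y_2\\ \text{subject to}&\pm(a(x)y_1-c(x))-y_2\le0 .\end{array}$$

For small $p$, the solution has $y_2=|ay_1-c|$, where $y_1$ is the projection of $c/a$ onto $p_1+(1-p_2)[-|a|,|a|]$. If $a=0$, then $y_1=p_1$. So the GE satisfies RCQ and is uniformly strongly regular at the origin. Moreover, $\sigma_1=c/a$ whenever $a\ne0$ and $|c|\le a^2$.

For the $C^\infty$ data $a=\exp(-1/x_1^2)$ and $c=x_2$, integrating $|\partial\sigma_1/\partial x_2|^q$ over $|x_2|\le a^2$ gives $2a^{2-q}$. Hence $\sigma$ is not $W^{1,q}$ near $0$ for any $q>2$.

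For $a=x_1$ and $c=x_2$, take $x(t)=(t^k,t^{2k}\sin t^{-k})$ with $k\geq2$. This curve is $C^{1,\beta}$ with $\beta=(k-1)/(k+1)$, while $\sigma_1(x(t))=t^k\sin t^{-k}$ has infinite variation. So $C^2$ in (iii) cannot be replaced by $C^{1,\beta}$ for any $\beta<1$. △

**Example 2.** Regularity at the reference parameter alone does not suffice. Let $F=(0,1)$ and $\Gamma(x)=\{y\mid\pm(y_1^2-x)\le y_2\}$. Then RCQ holds, and $S(0,\cdot)$ is single-valued and smooth near $0$. Yet $(\sqrt x,0)\in S(x,0)$ for $x\ge0$, and this branch is not $W^{1,2}$. △

We next show that semialgebraicity cannot be dropped. The averaging in the proof is modeled on the Beurling-Ahlfors extension [2].

**Theorem 8.** *There is a GE (1) with $n=1$, $m=3$, affine $F$ and $g$, and a closed convex set $D\subset\mathbb R^4$, which satisfies RCQ and is uniformly strongly regular at the origin, but for which $\sigma(\cdot,0)$ is nowhere differentiable and has infinite length on every interval.*

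*Proof.* Fix a small $\theta>0$ and define $\alpha\in(1/2,1)$ by $2^\alpha=2\cos\theta$. Constants in $O(\theta)$ are absolute.

We first construct a von Koch curve $\gamma[\mathbb R\to\mathbb C=\mathbb R^2]$. Put $\gamma(0)=0$ and $\gamma(\pm4^k)=\pm4^{k\alpha}$ for $k\in\mathbb Z$. If $\gamma$ has increment $\Delta$ on a dyadic interval of length $2^j$, give its left and right halves the increments

$$2^{-\alpha}e^{i(-1)^j\theta}\Delta\quad\text{and}\quad2^{-\alpha}e^{-i(-1)^j\theta}\Delta .$$

These add up to $\Delta$. The prescriptions are consistent, because both outer quarters receive $4^{-\alpha}\Delta$.

Increments on dyadic intervals of length $2^j$ have modulus $2^{j\alpha}$. The angle between neighboring increments is at most $2\theta$ when their common endpoint first appears, and afterwards changes alternately by $\pm2\theta$. At the origin it is $0$ or $2\theta$. So it never exceeds $4\theta$. Successive polygonal approximations differ by $O(\theta2^{j\alpha})$, hence converge uniformly to a continuous curve $\gamma$. As $\alpha<1$, the size of the increments shows that $\gamma$ is nowhere differentiable and has infinite length on every interval.

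These estimates also show that, for all $t\in\mathbb R$ and $h>0$, there is an affine $\ell$ with $\|\dot\ell\|=1$ and

$$h^{-\alpha}\gamma(t+h\tau)=\ell(\tau)+O(\theta)\quad\text{for }|\tau|\le3. \tag{17}$$

Let $\chi\ge0$ be smooth and even, with support in $[-1,1]$ and integral $1$. Put

$$\Psi(t,u)=u+\int\gamma(t+\|u\|^{1/\alpha}\tau)\chi(\tau)\,d\tau,\qquad u\in\mathbb R^2 .$$

This mapping is continuous, it is smooth for $u\ne0$, and $\Psi(t,0)=\gamma(t)$. Given $(t,u)$ with $u\neq0$, set $h=\|u\|^{1/\alpha}$. Since averaging with $\chi$ preserves affine functions, (17) gives

$$h^{-\alpha}\Psi(t+h\tau,h^\alpha u')=u'+\ell(\tau)+R(\tau,u'). \tag{18}$$

Differentiating the kernel shows that the first and second derivatives of $R$ at $(0,u/\|u\|)$ are $O(\theta)$. In particular, $u\mapsto\Psi(t,u)-u$ is a contraction, uniformly in $t$. Hence $\Psi(t,\cdot)$ has an inverse $u(t,\cdot)$, which is Lipschitz, jointly continuous, and smooth off $\operatorname{Gr}\gamma$.

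Put $w(t,q)=\frac12\|u(t,q)\|^2$. This function vanishes exactly on $\operatorname{Gr}\gamma$. Elsewhere, implicit differentiation in (18) gives

$$\nabla^2_{qq}w=\mathrm{Id}+O(\theta),\qquad\partial^2_{tt}w=h^{2\alpha-2}(1+O(\theta))>0 .$$

The function $w(t,\cdot)$ is $C^1$ with zero gradient at $\gamma(t)$. So, for small $\theta$, it is strongly convex with modulus $1/2$ and satisfies $w(t,q)\le\frac34\|q-\gamma(t)\|^2$. The function $w(\cdot,q)$ is convex as well. Otherwise its excess over some chord would have a positive interior maximum, at which $w>0$ and thus $\partial_{tt}^2w>0$.

Define

$$f(t,v)=\max_q\{w(t,q)-\|q-v\|^2\}=\max_a\{w(t,v+a)-\|a\|^2\}.$$

The first expression shows that $\phi(t,v)=f(t,v)+\|v\|^2$ is finite and jointly convex. The second shows that $f(t,\cdot)$ is strongly convex with modulus $1/2$. Also $f\ge w\ge0$ and $f(t,\gamma(t))=0$.

Now take $x=t$ and $y=(v,r)\in\mathbb R^2\times\mathbb R$, and set

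$$F(x,y)=(-2v,1),\qquad g(x,y)=(x,v,r),\qquad D=\operatorname{epi}\phi .$$

RCQ holds because $\phi$ is finite. For $p=(p_1,p_2)\in\mathbb R^2\times\mathbb R$ with $|p_2|\le1/10$, the GE is equivalent to

$$r=\phi(x,v),\qquad v=(\partial_vf(x,\cdot))^{-1}\Big(\frac{p_1+2p_2v}{1-p_2}\Big).$$

The inverse subdifferential is $2$-Lipschitz, so the last mapping is a contraction in $v$. The solution is therefore unique, and it is Lipschitz in $p$ uniformly for bounded $x$ and $p$. For $p=0$ it equals $(\gamma(x),\|\gamma(x)\|^2)$. □

**Remark 1.** In this example, $\sigma(x,0)$ is the global minimizer of $r-\|v\|^2$ over the convex set $\Gamma(x)$. One can also make $D$ a cone, by passing to the closed cone generated by $D\times\{1\}$ and to the mapping $(g,1)$.

Such behavior is possible only for a null set of canonical perturbations.

**Theorem 9.** *Let $D$ be any closed convex set, let RCQ hold, and let (1) be uniformly strongly regular at $(\bar x,\bar y)$. Then $\sigma(\cdot,\cdot)$ is $W^{1,2}$ on a neighborhood $\mathcal U_0\times\mathcal W_0$ of $(\bar x,0)$. In particular, $\sigma(\cdot,p)$ is $W^{1,2}$ on $\mathcal U_0$ for almost every $p\in\mathcal W_0$.*

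*Proof.* By Lemma 5, $\sigma$ is continuous at $(\bar x,0)$. Let $x,x'$ be near $\bar x$ and $p$ near $0$, and put

$$z=Z(x,p):=\sigma(x,p)+p-F(x,\sigma(x,p)).$$

Then $P(x,z)=\sigma(x,p)$ and $\Phi(x,z)=p$, while $P(x',z)=\sigma(x',\Phi(x',z))$ by (13). Therefore

$$\|\sigma(x',p)-\sigma(x,p)\|\le C\big(\|x'-x\|+\|P(x',z)-P(x,z)\|\big). \tag{19}$$

In particular, $\sigma$ is continuous. Since $Z(x,\cdot)$ has the uniformly Lipschitz left inverse $\Phi(x,\cdot)$, every Borel function $H\ge0$ satisfies

$$\int_{\mathcal W_0}H(Z(x,p))\,dp\le C\int_{\mathcal Z}H(z)\,dz .$$

For small $h$, Lemma 2 with constant $z$ gives $\int_{\mathcal U_0}\|P(x+h,z)-P(x,z)\|^2dx\le C\|h\|^2$. Integrating the square of (19), we get

$$\int_{\mathcal U_0\times\mathcal W_0}\|\sigma(x+h,p)-\sigma(x,p)\|^2\,dx\,dp\le C\|h\|^2 .$$

Together with the Lipschitz continuity in $p$, this is the difference quotient criterion for $W^{1,2}$. □

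## 4 Applications

Hölderian full stability in the sense of Mordukhovich and Nghia [11] implies uniform strong regularity. Thus, under RCQ and for semialgebraic $D$, their criteria for this property also yield all conclusions of Theorem 7.

The next result gives a point-based condition that does not force $F$ to be monotone. It covers first-order conditions of Nash games, where $y=(y_1,\dots,y_l)$ collects the strategies and $F_i$ is the gradient of the cost of player $i$ with respect to $y_i$. The condition is the block $P$-property, cf. [5].

**Theorem 10.** *Let $D$ be closed, convex and semialgebraic, let RCQ hold, and let $\Gamma(x)=\Gamma_1(x)\times\dots\times\Gamma_l(x)$ with convex factors. Suppose that*

$$\max_i\langle k_i,(\nabla_yF(\bar x,\bar y)k)_i\rangle>0\quad\text{for all }k\ne0 .$$

*Then (1) is uniformly strongly regular at $(\bar x,\bar y)$, and the conclusions of Theorem 7 hold.*

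*Proof.* Let $y\in S(x,p)$ and $y'\in S(x,p')$, with $x$ near $\bar x$ and $y,y'$ near $\bar y$. By compactness of the unit sphere, continuity of $\nabla_yF$, and monotonicity of each $N_{\Gamma_i(x)}$, there is $c>0$ with

$$c\|y'-y\|^2\le\max_i\langle F_i(x,y')-F_i(x,y),y_i'-y_i\rangle\le\|p'-p\|\|y'-y\| .$$

This gives local uniqueness and the Lipschitz estimate. By (13) and the identity $z=\Phi+P-F(x,P)$, it also shows that $\Phi(\bar x,\cdot)$ is injective on a small closed ball around $\bar z$. Its degree at $0$ is therefore $\pm1$. Hence $\Phi(x,z)=p$ is solvable in that ball for $(x,p)$ near $(\bar x,0)$, and $P(x,z)$ is a solution of (1) near $\bar y$. □

Finally, consider the *mathematical program with equilibrium constraints*

$$\begin{array}{ll}\text{minimize}&f(x,y)\\ \text{subject to}&0\in F(x,y)+\widehat N_{\Gamma(x)}(y),\end{array} \tag{20}$$

where $f$ is $C^1$. Put $\mathcal N(x,y)=\widehat N_{\Gamma(x)}(y)$. Its *graphical derivative* $D\mathcal N$ is the multifunction whose graph is the contingent cone to $\operatorname{Gr}\mathcal N$.

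**Theorem 11.** *Under the assumptions of Theorem 7, let $X\subset\mathcal U_0$ be any set of full measure on which $\sigma$ is differentiable.*

(i) *For $x\in X$, $y=\sigma(x)$ and $h\in\mathbb R^n$, the vector $\nabla\sigma(x)h$ is the unique solution $k$ of*

$$0\in\nabla_xF(x,y)h+\nabla_yF(x,y)k+D\mathcal N(x,y,-F(x,y))(h,k). \tag{21}$$

(ii) *If $(\bar x,\bar y)$ is a local solution of (20), then for every $\varrho>0$,*

$$0\in\operatorname{cl}\operatorname{conv}\{\nabla_xf(x,\sigma(x))+\nabla\sigma(x)^T\nabla_yf(x,\sigma(x))\mid x\in X,\ \|x-\bar x\|\le\varrho\}.$$

*Proof.* (i) By definition, $k$ solves (21) exactly when $y+t_jk_j\in S(x+t_jh_j,p_j)$ for some $t_j\downarrow0$, $(h_j,k_j)\to(h,k)$ and $p_j=o(t_j)$. By (3), this forces $k=\nabla\sigma(x)h$. The choice $p_j=0$ shows that this vector is a solution.

(ii) The listed vectors are the gradients of the continuous $W^{1,2}$ function $\varphi(x)=f(x,\sigma(x))$. If the assertion fails, separation gives $d$ and $c>0$ with $\langle\nabla\varphi,d\rangle\le-c$ almost everywhere near $\bar x$. Integrating along almost every line parallel to $d$ and using continuity, we obtain $\varphi(\bar x+td)\le\varphi(\bar x)-ct$ for small $t>0$. This contradicts local optimality. □

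Formula (21) is the counterpart of [8, formula (3)], with uniform isolated calmness in place of the surjectivity of $\nabla_xF$. By Theorem 7, the derivative that it defines almost everywhere is square integrable and recovers $\sigma$ by integration.

## 5 Conclusion

When the constraint set moves and no rank condition is available, Lipschitzian stability under canonical perturbations does not pass to general parameters. Under RCQ and for semialgebraic $D$, uniform isolated calmness passes instead to $W^{1,2}$ stability, with optimal exponent and without any monotonicity. The projection approach of [8] thus reaches semidefinite and all other semialgebraic conic constraints. For arbitrary convex cones, the conclusion can fail even under uniform strong regularity, although only for a null set of canonical perturbations.

Our proof uses that only finitely many power laws occur in Lemma 3(ii). We do not know whether Theorem 7 extends to the exponential cone, where logarithmic factors may appear. We also do not know whether it extends to continuous branches of a multi-valued solution map that has only the Aubin property in $p$, uniformly in $x$.
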